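# Anytime Distributed Estimation: Exact Rates for Randomized Gossip on Heavy-Tailed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In randomized gossip, nodes estimate a mean by repeatedly averaging with random neighbors. For i.i.d. data with a finite moment of order $p\ge2$, the error of a node at a fixed time $t$ is known to be $\mathcal O(t^{-1/4})$ on every infinite network of bounded degree. We determine the rate that holds along the whole trajectory. Its worst-case exponent is exactly $\min\{1/4,\,1-2/p\}$, so the fixed-time exponent survives on all these networks if and only if $p\ge 8/3$. For maximum degree $\Delta$ and finite variance, the exponent is $(\log3+o(1))/(2\log\Delta)$. The critical moment for almost sure convergence is $2-(\log3+o(1))/\log\Delta$, which settles a conjecture of Gantert and Vilkas in the negative, with a sharp constant. Our upper bounds are non-asymptotic and do not depend on the network size. Finally, we show that releasing each observation through a growing clipping level restores the fixed-time exponent for every $p>1$, and gives almost sure convergence for $p=1$.

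## 1 Introduction

Decentralized learning replaces a central server with exchanges between neighboring devices. Its basic primitive is randomized gossip [3], in which a random edge wakes up and its endpoints average their estimates. This procedure is also an instance of stochastic gradient descent with a constant step size [2]. For worst-case inputs, its speed is governed by the spectral gap. For statistical inputs, a node becomes accurate long before the network has mixed, and Elboim, Peres and Peretz [5] found the optimal topology-free rate at any fixed time.

A node that monitors its estimate, or stops at a data-dependent time, needs a guarantee that holds at all large times simultaneously [7]. For the ordinary sample mean with finite variance, this requirement does not change the exponent of the rate. For gossip, even consistency is delicate. Gantert and Vilkas [6] conjectured that a first moment gives almost sure convergence on every infinite graph of bounded degree. Convergence was proved in [5] under a moment of order $p>4$, and Zuo [15] lists the weakening of this condition as open.

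We solve the quantitative form of this problem by determining the almost sure rate. The answer has a simple explanation. During $[T,2T]$, the weight that a node gives to any one observation fluctuates by at most about $1/T$. On suitable graphs, however, nearly $T^2$ different observations receive such a weight at some moment. The largest of them has size about $T^{2/p}$, so it causes a brief error of size about $T^{2/p-1}$.

We make three contributions.

- **Exact rate.** The worst-case anytime exponent on bounded-degree graphs is $\min\{1/4,1-2/p\}$ for $p\ge2$. The upper bound uses an estimate valid on every finite connected graph: each entry of the random gossip matrix is within $t^{-1+\varepsilon}$ of its mean, in every moment.
- **Sharp dependence on the degree.** We identify the leading constant, $\log 3$, in both the finite-variance exponent and the critical moment for consistency.
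- **A remedy.** A clipped variant, which still sends one number per message, attains the fixed-time exponent uniformly in time.

Section 2 sets up the problem and discusses earlier work. Section 3 treats plain gossip, Section 4 treats the clipped variant, and Section 5 lists what remains open. All proofs are in the Supplementary Material.

## 2 Background and Preliminaries

### 2.1 Problem Formulation and Framework

**Notation.** Graphs $\mathcal G=(V,E)$ are simple and connected, with $2\le n=|V|\le\infty$. Node $u$ has degree $d_u$ and indicator vector $\delta_u$. For an arbitrarily oriented edge $e=\{u,w\}$, put $b_e=\delta_u-\delta_w$ and $\nabla_ex=\langle b_e,x\rangle$. The Laplacian is $L=\sum_eb_eb_e^\top$, and $\mathcal E(x)=\sum_e(\nabla_ex)^2$. We write $|x|_r$ for the $\ell^r$ norm of a vector and $\|Y\|_r$ for the $L^r$ norm of a random variable. Logarithms are natural.

**Setup.** Node $v$ holds a real observation $X_v$. The observations are i.i.d. with mean $\mu$. Each edge $e$ carries a rate-one Poisson clock $N_e$, and the clocks are independent of each other and of the data. On a finite graph this is uniform edge sampling, with $|E|$ iterations per unit of time on average. The target is $\bar X=n^{-1}\sum_vX_v$ if $n<\infty$, and $\bar X=\mu$ if $n=\infty$.

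**The Anytime Estimation Problem.** Let $Z_o(t)$ be the estimate of node $o$ at time $t$. We seek bounds on
$$\mathbb E\sup_{t\ge T}|Z_o(t)-\bar X|$$
that depend on the graph only through a bound $\Delta$ on its degrees.

To express optimality, let $\mathcal C(p,\Delta)$ be the class of instances formed by an infinite graph with degrees at most $\Delta$, a node $o$, and a law with finite $p$-th moment. For plain gossip (Algorithm 1), define
$$\rho^*(p,\Delta)=\sup\{\rho:\ t^\rho(Z_o(t)-\mu)\to0\text{ a.s. throughout }\mathcal C(p,\Delta)\},$$
$$p_c(\Delta)=\inf\{p\ge1:\ Z_o(t)\to\mu\text{ a.s. throughout }\mathcal C(p,\Delta)\}.$$

**Remark 1.** On an infinite graph of bounded degree, the trajectory of $Z_o$ up to a finite time almost surely depends on finitely many clocks and observations [6, Corollary 2.3]. It therefore agrees with the trajectory computed in any sufficiently large ball around $o$. The sample means of these balls tend to $\mu$. By Fatou's lemma and monotone convergence, any bound on $\mathbb E\sup_{t\ge T}|Z_o(t)-\bar X|$ that is uniform over finite graphs also holds on infinite ones. This applies to both algorithms below.

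### 2.2 Related Works – State of the Art

**Gossip on Random Data.** Spectral bounds for arbitrary inputs appear in [1, 3]. For i.i.d. data, $L^2$ convergence on infinite graphs is proved in [6]. The fixed-time exponent $\min\{1/4,(p-1)/(2p)\}$ is established in [5, Theorem 1.3 and Proposition 5.5]. Almost sure convergence for $p>4$ is deduced there by a union bound over time. The same union bound with a shrinking threshold gives the anytime exponent $1/4-1/p$. The role of moments on finite graphs is studied further in [15].

**Techniques.** Expanding the averaging process around the heat flow is an established method; see Sau [11] for tori. Passing from an $L^2$ contraction to an $L^q$ bound with $q$ slightly above $2$ is an idea of Meyers [9]. Our clipped algorithm combines a growing truncation level, as in heavy-tailed bandits [4], with the injection of increments into a running average. The latter device comes from dynamic consensus [14] and is used for gossip trimmed means by van Elst, Colin and Clémençon [13].

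The table compares guarantees on infinite graphs of bounded degree.

| Result | Moment | Guarantee |
|---|---|---|
| [6] | $p=2$ | $L^2$ convergence |
| [5] | $p>1$ | fixed-time exponent $\min\{\frac14,\frac{p-1}{2p}\}$ |
| [5] | $p>4$ | a.s. convergence |
| **Theorem 3** | $p\ge2$ | anytime exponent exactly $\min\{\frac14,1-\frac2p\}$ |
| **Theorem 3** | $p>2-\frac{\log3+o(1)}{\log\Delta}$ | a.s. convergence, with a sharp constant |
| **Theorem 4** (clipping) | $p>1$ | anytime exponent $\min\{\frac14,\frac{p-1}{2p}\}$ |

## 3 The Anytime Rate of Randomized Gossip

This section gives upper bounds on the anytime error of plain gossip, followed by matching lower bounds.

### 3.1 Algorithm – Convergence Analysis

> **Algorithm 1: Randomized gossip [3].**
> 1. **Init:** $Z_v\gets X_v$ for every node $v$.
> 2. When the clock of $\{u,w\}$ rings, set $Z_u,Z_w\gets(Z_u+Z_w)/2$.

On a finite graph, $Z(t)=U_tX$, where $U_t$ is the ordered product of the matrices $I-\frac12b_eb_e^\top$ over the rings in $(0,t]$. Its mean is $P_t=e^{-tL/2}$. The random schedule affects node $o$ through the vector
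$$S_t=(U_t-P_t)^\top\delta_o,\qquad\text{since}\qquad Z_o(t)=(P_tX)(o)+\langle S_t,X\rangle .$$
We first bound each coordinate of $S_t$.

**Lemma 1 (Entrywise Fluctuations).** *Let $r\ge2$ and $\varepsilon\in(0,1)$. On every finite graph, for all nodes $o,v$ and all $t>0$,*
$$\|S_t(v)\|_r\le C_{r,\varepsilon}\,t^{-1+\varepsilon}.$$

The next lemma limits how many coordinates can fluctuate. For a process $\xi$ driven by the clocks, set
$$\|\xi\|_{q,\beta}=\Big(\mathbb E\int_0^\infty(1+t)^{\beta q}|\xi_t|^q\,dt\Big)^{1/q}.$$
Call a measure $\Pi$ on $\mathbb R^V$ *admissible* if $\int\langle\varphi,x\rangle^2d\Pi(x)\le|\varphi|_2^2$ for all $\varphi$. Two examples are the law of centered i.i.d. data of unit variance, and the counting measure on $\{\delta_v:v\in V\}$.

**Lemma 2 (Gain of Integrability).** *Fix $\gamma\in(0,\log3)$. There is $\Delta_0(\gamma)$ such that the following holds for $\Delta\ge\Delta_0(\gamma)$. Put*
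$$\theta=\gamma/\log\Delta,\qquad q=2/(1-\theta),$$
*and let $0\le\beta<\theta/2$. For every finite graph with degrees at most $\Delta$, every node $o$ and every admissible $\Pi$,*
$$\int\|\langle S_\cdot,x\rangle\|_{q,\beta}^2\,d\Pi(x)\le C(\gamma,\Delta,\beta).$$

The constant arises at nodes of high degree. In the proof, the squared fluctuation at such a node receives a factor $1/4$ from its own past and a factor $\Delta^\theta/4$ from its neighbors. The total is below one exactly when $\Delta^\theta<3$.

**Theorem 1 (Anytime Upper Bound).** *Let $\gamma$ and $\Delta$ be as in Lemma 2, let $p>1$, and let*
$$0<\rho<\min\Big\{\frac14,\ 1-\frac2p+\frac{\gamma\min\{1,p-1\}}{p\log\Delta}\Big\}.$$
*On every finite or infinite graph with degrees at most $\Delta$, for every node $o$ and all $T\ge1$,*
$$\mathbb E\sup_{t\ge T}|Z_o(t)-\bar X|\le C(\gamma,\Delta,p,\rho)\,\|X_o-\mu\|_p\,T^{-\rho}.$$

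Since $\Delta$ is only an upper bound on the degrees, the theorem covers every bounded-degree graph. Lemmas 1 and 2 and Theorem 1 are proved in Sections B, C and D.

### 3.2 Optimality Analysis – Lower Bounds

**Theorem 2 (Anytime Lower Bound).** *There is a sequence $\varepsilon_\Delta\to0$ such that the following holds for all large $\Delta$. Let $p\in[1,3]$ and*
$$\rho>1-\frac2p+\frac{\log3+\frac43(p-2)\log2+\varepsilon_\Delta}{p\log\Delta}.$$
*Then some instance in $\mathcal C(p,\Delta)$ satisfies $\limsup_{t\to\infty}t^\rho|Z_o(t)-\mu|=\infty$ with probability at least $1/2$.*

The construction, given in Section E, attaches an expander to each leaf of a tree. An expander stores a large observation for a long time. A rare sequence of rings then carries a share of it to the root.

**Theorem 3 (Exact Exponents).**

*(a) For every $p\ge2$,*
$$\inf_{\Delta\ge2}\rho^*(p,\Delta)=\min\Big\{\frac14,\ 1-\frac2p\Big\}.$$

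*(b) As $\Delta\to\infty$,*
$$\rho^*(2,\Delta)=\frac{\log3+o(1)}{2\log\Delta},\qquad p_c(\Delta)=2-\frac{\log3+o(1)}{\log\Delta}.$$

*(c) As $\Delta\to\infty$, $\ \inf\{p:\rho^*(p,\Delta)=1/4\}=8/3-\Theta(1/\log\Delta)$.*

Thus finite variance gives almost sure convergence on every bounded-degree graph, and no single moment of lower order does. For $2\le p<8/3$, the trajectory can converge polynomially more slowly than its fixed-time marginals.

## 4 Gossip with a Growing Clipping Level

The loss in Theorem 3 is caused by very large observations, and it disappears if they enter the network gradually. Fix $\alpha\in(0,1/2)$ and let $c_t(x)=\max\{-t^\alpha,\min\{x,t^\alpha\}\}$.

> **Algorithm 2: Gossip with a growing clipping level.**
> 1. **Init:** $Y_v\gets0$ and $W_v\gets0$ for every node $v$.
> 2. When the clock of $\{u,w\}$ rings at time $t$:
>    - for $v\in\{u,w\}$, set $Y_v\gets Y_v+c_t(X_v)-W_v$ and then $W_v\gets c_t(X_v)$;
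>    - set $Y_u,Y_w\gets(Y_u+Y_w)/2$.
> 3. **Output at time $t$:** $Z_v(t)=Y_v+c_t(X_v)-W_v$.

Nodes need to know the elapsed time, but nothing about the graph.

**Theorem 4 (Convergence with Clipping).** *Let $p\in[1,2]$, let $\alpha\in(0,1/2)$ satisfy $\alpha\le1/(2p)$, and let $0<\rho<\frac14-\alpha(1-\frac p2)$. On every finite or infinite graph with degrees at most $\Delta$, for every node $o$ and all $T\ge1$, Algorithm 2 satisfies*
$$\mathbb E\sup_{t\ge T}|Z_o(t)-\bar X|\le C(\Delta,p,\alpha,\rho)\big(1+\|X_o\|_p^{p/2}\big)T^{-\rho}+\mathbb E(|X_o|-T^\alpha)_+ .$$

The proof is in Section F. For $p>1$ and $\alpha=1/(2p)$, the last term is at most $\|X_o\|_p^p\,T^{-(p-1)/(2p)}$, so every exponent below $(p-1)/(2p)$ is attained. The single choice $\alpha=1/4$ gives almost sure convergence for all integrable data, and every exponent below $1/4$ for finite variance.

## 5 Conclusion and Discussion

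Randomized gossip has two critical moments on bounded-degree networks: $2$ for consistency and $8/3$ for the full anytime rate. Gradual clipping lowers them to $1$ and $2$.

**Second-Order Terms.** For fixed $2<p<8/3$, we determine the correction to $1-2/p$ only up to a constant factor. Its leading constant is identified at $p=2$. We do not know the exact exponents for small $\Delta$.

**Logarithmic Factors.** Our results concern polynomial exponents. A law of the iterated logarithm for either algorithm would need a finer analysis.

---

## Outline of the Supplementary Material

Section A collects tools. Sections B, C and D prove Lemma 1, Lemma 2 and Theorem 1. Section E proves Theorems 2 and 3, and Section F proves Theorem 4. By Remark 1, graphs can be taken finite everywhere except in Section E.

## A Auxiliary Results

### A.1 Properties of the Gossip Matrices

Let $U_{s,t}$ be the product over the rings in $(s,t]$. Its factors are symmetric, so time reversal shows that $U_{s,t}^\top$ has the law of $U_{t-s}$.

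A ring of $e$ increases no $\ell^r$ norm, and it lowers $|x|_2^2$ by $\frac12(\nabla_ex)^2$. Hence, pathwise,
$$\sum_e\int_0^\infty(\nabla_eU_{s-}x)^2\,dN_e(s)\le2|x|_2^2.\tag{1}$$
With $\tilde N_e(s)=N_e(s)-s$, variation of constants gives
$$\langle\varphi,(U_t-P_t)x\rangle=-\frac12\sum_e\int_0^t(\nabla_eP_{t-s}\varphi)(\nabla_eU_{s-}x)\,d\tilde N_e(s).\tag{2}$$
Also, $\frac d{ds}|P_s\varphi|_2^2=-\mathcal E(P_s\varphi)$.

We use three classical inequalities.

- **Burkholder–Davis–Gundy (BDG).** For a martingale $M$ started at $0$ and $r\ge1$, $\|\sup_{s\le t}|M_s|\|_r\le C_r\|[M]_t^{1/2}\|_r$.
- **Rosenthal [10].** If the $Y_v$ are independent and centered, with variance at most $\sigma^2$ and $|Y_v|\le\tau$, then $\|\langle a,Y\rangle\|_r\le C_r(\sigma|a|_2+\tau|a|_r)$ for $r\ge2$.
- **Stein [12, Chapter III].** Symmetric Markov semigroups are bounded analytic on $\ell^r$ for $1<r<\infty$. In particular, $|LP_tx|_r\le C_r|x|_r/t$, where $C_r$ depends only on $r$.

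Write $x^\circ$ for the vector $x$ minus its average. The next lemma is a variant of [5, Lemmas 2.1 and 2.2].

**Lemma A.1.** *For $r\ge1$, $\big\||U_t\delta_u^\circ|_2^2\big\|_r\le8\sqrt{r/t}$. Consequently, $|P_t\delta_u^\circ|_2^2\le\min\{1,8/\sqrt t\}$.*

*Proof.* Let $h=U_t\delta_u^\circ$ and $Q=|h|_2^2$. After a change of sign, assume that $\max h=|h|_\infty$. Take a simple path from a maximizer to a node where $h\le0$. Telescoping $h_+^2$ along it and applying Cauchy–Schwarz gives $|h|_\infty^2\le2\sqrt{Q\,\mathcal E(h)}$. Since $Q\le|h|_1|h|_\infty\le2|h|_\infty$, we get $\mathcal E(h)\ge Q^3/64$.

A ring of $e$ lowers $Q^r$ by at least $\frac12Q^{r-1}(\nabla_eh)^2$. Thus $y(t)=\mathbb EQ^r$ satisfies
$$y'\le-\mathbb EQ^{r+2}/128\le-y^{1+2/r}/128,$$
and so $y^{2/r}\le64r/t$. The second claim follows from Jensen's inequality. ∎

### A.2 Moment and Maximal Inequalities

**Lemma A.2.** *Let $M_t=\sum_e\int_0^tH_e\,d\tilde N_e$, with $H_e$ bounded and predictable. For $r\ge2$,*
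$$\|M_t\|_r^r\le\binom r2\sum_e\int_0^t\|H_e(s)\|_r^2\big(\|M_t\|_r+\|H_e(s)\|_r\big)^{r-2}ds.$$

*Proof.* Taylor's formula gives
$$|m+h|^r-|m|^r-r|m|^{r-2}mh\le\binom r2h^2(|m|+|h|)^{r-2}.$$
Insert this in Itô's formula for $|M|^r$ and take expectations. Conclude by Hölder's inequality and $\|M_s\|_r\le\|M_t\|_r$. ∎

The following lemma quantifies the stopping argument in the proof of [5, Theorem 1.4].

**Lemma A.3.** *Let $\xi$ be adapted and right-continuous. Suppose that on $[T,\infty)$ it is $\kappa$-Lipschitz between consecutive rings of edges at $o$, where $d_o\le\Delta$. For $r\ge1$,*
$$\Big\|\sup_{t\ge T}|\xi_t|\Big\|_r\le\kappa+\Big(3\Delta\int_T^\infty\mathbb E|\xi_t|^rdt\Big)^{1/r}.$$

*Proof.* Stop at $\inf\{t\ge T:|\xi_t|>z+\kappa\}$. If this time is finite, then with conditional probability at least $1/3$ no edge at $o$ rings during the next $1/\Delta$ units of time. In that case $|\xi|\ge z$ throughout this period. Hence
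$$\mathbb P\Big(\sup_{t\ge T}|\xi_t|>z+\kappa\Big)\le3\Delta\int_T^\infty\mathbb P(|\xi_t|\ge z)\,dt.$$
Integrate against $rz^{r-1}dz$. ∎

## B Proof of Lemma 1

**Step 1: heat gradients.** We claim that, for all $e$, $w$ and $t>0$,
$$|\nabla_eP_t\delta_w|\le C_\varepsilon t^{-1+\varepsilon}.\tag{3}$$
Let $h=P_t\delta_w$, which is a probability vector. Let $e=\{u,u'\}$ with $z=h(u)-h(u')>0$. The set $A=\{v:h(v)\ge h(u)\}$ has at most $1/z$ elements. The sum $\sum_{v\in A}(Lh)(v)$ is the sum of the drops of $h$ along the edges leaving $A$. All these drops are positive, and one of them equals $z$. By the Hölder and Stein inequalities,
$$z\le|A|^\varepsilon|Lh|_{1/(1-\varepsilon)}\le z^{-\varepsilon}C_\varepsilon/t.$$
This proves (3) for $t\ge1$. For $t\le1$, use $z\le1$.

**Step 2: decay of a dipole.** We claim that, for every edge $f$,
$$\big\||U_tb_f|_2\big\|_r\le C_rt^{-1/2},\qquad\text{and hence}\qquad|P_tb_f|_2\le Ct^{-1/2}.\tag{4}$$
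On zero-sum vectors, use the inner product $\langle x,y\rangle_-=\langle x,L^+y\rangle$, where $L^+$ is the pseudo-inverse. Then $|b_e|_-^2\le1$, because this is the effective resistance between two neighbors.

Let $h_s=U_sb_f$. A ring of $e$ changes $|h|_-^2$ by
$$-\langle h,b_e\rangle_-\nabla_eh+\tfrac14|b_e|_-^2(\nabla_eh)^2.$$
Summed over $e$, the first term equals $-|h|_2^2$. By (1), the second terms total at most $1$ over all rings. Therefore
$$|h_t|_-^2+\int_0^t|h_s|_2^2ds\le2+M_t,$$
where $M$ is the martingale obtained by compensating the first terms. Put $M^*=\sup_{s\le t}|M_s|$. Using (1) again,
$$[M]_t\le4\sup_{s\le t}|h_s|_-^2\le4(2+M^*).$$
On a finite graph $|h_s|_-$ is bounded, so $\|M^*\|_r<\infty$. BDG gives $\|M^*\|_r\le C_r(2+\|M^*\|_r)^{1/2}$, so $\|M^*\|_r$ is bounded in terms of $r$ alone. Since $|h_s|_2$ is nonincreasing, $t|h_t|_2^2\le2+M^*$. This proves (4).

**Step 3: from gradients to entries.** For $|x|_2^2\le2$ and every node $w$, we claim that
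$$\|((U_t-P_t)x)(w)\|_r\le C_{r,\varepsilon}(t^{-1+\varepsilon}+A_x),\qquad A_x=\sup_{e,\ s\in[t/2,t]}\|\nabla_eU_sx\|_r.\tag{5}$$
Use (2) with $\varphi=\delta_w$, and split the integral at $t/2$. By (1) and (3), the first part has quadratic variation at most $C_\varepsilon t^{-2+2\varepsilon}$, so BDG bounds it.

For the second part, note that $|\nabla_eP_s\delta_w|\le1$ and $\int_0^\infty\mathcal E(P_s\delta_w)ds\le1$. By Lemma A.2, its $L^r$ norm $y$ satisfies $y^r\le\binom r2A_x^2(y+A_x)^{r-2}$. Thus $y\le C_rA_x$, which proves (5).

**Step 4: two applications of (5).** By Cauchy–Schwarz, independence, time reversal and (4),
$$\|\nabla_eU_sb_f\|_r=\big\|\langle U_{s/2,s}^\top b_e,U_{s/2}b_f\rangle\big\|_r\le C_r/s.$$
Take $x=b_f$ in (5), and bound $(P_tb_f)(v)=\nabla_fP_t\delta_v$ by (3). This gives $\|(U_tb_f)(v)\|_r\le C_{r,\varepsilon}t^{-1+\varepsilon}$ for $t\ge1$, and the bound is trivial for $t\le1$.

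By time reversal, $\nabla_fU_t\delta_v$ has the same law as $(U_tb_f)(v)$. Applying (5) with $x=\delta_v$ and $w=o$ proves the lemma. ∎

## C Proof of Lemma 2

In this section, $o(1)$ denotes a quantity that tends to zero as $\Delta\to\infty$ with $\gamma$ fixed, uniformly in everything else. Constants $C$ are absolute, while constants $C_*$ may depend on $(\gamma,\Delta,\beta)$. We take $\Delta$ large enough that $\theta\le1/4$.

We first restrict the time integral in $\|\cdot\|_{q,\beta}$ to a finite interval $[0,H]$. No constant will depend on $H$, so monotone convergence removes the restriction at the end.

For a function $f$ of the initial vector $x$, write $\Pi[f]=\int f(x)^2d\Pi(x)$. Set
$$g_e=\|\nabla_eU_\cdot x\|_{q,\beta},\qquad g_e^0=\|\nabla_eP_\cdot x\|_{q,\beta}.$$

### C.1 An Orlicz Bound for the Noise

A *kernel* is a nonnegative function $K=(K_e(s))$ on $E\times[0,\infty)$. Let $\psi(z)=\max\{z^2,z^q\}$, and define
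$$\|K\|_\psi=\inf\Big\{y>0:\sum_e\int_0^\infty\psi(K_e(s)/y)\,ds\le1\Big\},$$
$$a(K)=\sum_e\int_0^\infty K_e(s)^2ds,\qquad c(K)=\sum_e\sup_sK_e(s)^2.$$
The Luxemburg norm $\|\cdot\|_\psi$ is monotone. Since $\psi(\sqrt{\cdot})$ is convex, it also satisfies
$$\big\|\sqrt{K^2+K'^2}\big\|_\psi^2\le\|K\|_\psi^2+\|K'\|_\psi^2.\tag{6}$$
Moreover,
$$\|K\|_\psi^2\le a(K)^{1-\theta}\big(a(K)+\sup\nolimits_{e,s} K_e(s)^2\big)^\theta.\tag{7}$$
To see this, put $m^2=a(K)+\sup K^2$ and $y^q=a(K)m^{q-2}$. Then $y\le m$, so $\psi(K/y)\le(K/y)^2(m/y)^{q-2}$. The right side has total integral one.

For a nonnegative vector $r=(r_e)$ depending on $x$, let $Kr$ be the kernel $K_e(s)r_e$. We have $a(Kr)=\sum_er_e^2\int K_e^2$ and $\sup(Kr)^2\le\sum_er_e^2\sup_sK_e^2$. Hence (7) and Hölder's inequality give
$$\Pi\big[\|Kr\|_\psi\big]\le a(K)^{1-\theta}\big(a(K)+c(K)\big)^\theta\max_e\Pi[r_e].\tag{8}$$

Define $K^\varphi_e(s)=\frac12(1+s)^\beta|\nabla_eP_s\varphi|$, and abbreviate $K^{\delta_u}$ to $K^u$.

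**Lemma C.1.** *With $c_q=\binom q22^{q-2}=1+o(1)$,*
$$\|\langle\varphi,(U_\cdot-P_\cdot)x\rangle\|_{q,\beta}^2\le c_q\|K^\varphi g\|_\psi^2.$$

*Proof.* Put $Y(t)=(1+t)^\beta\|\langle\varphi,(U_t-P_t)x\rangle\|_q$ and $\zeta_e(t)=(1+t)^\beta\|\nabla_eU_tx\|_q$. Apply Lemma A.2 to (2), with $t$ fixed in the integrand. Since $1+t\le(1+s)(1+t-s)$,
$$Y(t)^q\le\binom q2\sum_e\int_0^t\big(K_e^\varphi(s)\zeta_e(t-s)\big)^2\big(Y(t)+K_e^\varphi(s)\zeta_e(t-s)\big)^{q-2}ds.$$
Integrate over $t\in[0,H]$, and apply Hölder's inequality in $t$ for each $(e,s)$. The norm $y=\|Y\|_{L^q[0,H]}$ then satisfies
$$y^q\le\binom q2\sum_e\int_0^\infty(K_e^\varphi g_e)^2(y+K_e^\varphi g_e)^{q-2}ds.$$
If $y>0$, this implies
$$1\le c_q\sum_e\int\psi(K_e^\varphi g_e/y)\,ds\le\sum_e\int\psi(\sqrt{c_q}\,K_e^\varphi g_e/y)\,ds.$$
Hence $y\le\sqrt{c_q}\,\|K^\varphi g\|_\psi$. ∎

### C.2 Kernel Estimates

Call $u$ a *hub* if $d_u\ge\log\Delta$. For a hub $u$, define
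$$F_e^u(s)=\tfrac12(1+s)^\beta e^{-d_us/2}\,\mathbb I_{\{u\in e\}},\qquad R_e^u(s)=\tfrac12(1+s)^\beta\big|\nabla_e(P_s\delta_u-e^{-d_us/2}\delta_u)\big|.$$
Then $K^u\le F^u+R^u$ and $R^u\le K^u+F^u$.

**Lemma C.2.**

1. *$a(K^\varphi)\le\frac14|\varphi|_2^2+C\beta|\varphi|_1^2$ for every $\varphi$, and $c(K^u)\le Cd_u$ for every node $u$.*
2. *For a hub $u$: $a(F^u)\le\frac14+o(1)$, $\ \sup F^u=\frac12$, and $c(F^u)=d_u/4$.*
3. *For a hub $u$ and any $w\ne u$, the kernels $R^u$ and $\sqrt{K^uK^w}$ both have $a=o(1)$ and $c\le C\Delta$.*
4. *$\Pi[g_e^0]\le C_*$ for every edge $e$.*

*Proof.* (1) Integration by parts gives
$$4a(K^\varphi)=|\varphi^\circ|_2^2+2\beta\int_0^\infty(1+s)^{2\beta-1}|P_s\varphi^\circ|_2^2\,ds.$$
By Lemma A.1 and $\beta\le1/8$, the integral is at most $C|\varphi|_1^2$.

Next let $k_e(s)=\frac12(1+s)^\beta\nabla_eP_s\delta_u$. Then $|k_e'|\le\beta K_e^u+\frac12K_e^{L\delta_u}$. As $|L\delta_u|_1=2d_u$, the first bound gives $\sum_e\int(k_e')^2\le Cd_u^2$. Now sum the inequality $\sup k_e^2\le k_e(0)^2+2\int|k_ek_e'|$ over $e$ and use Cauchy–Schwarz.

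(2) Use $(1+s)^\beta\le e^{\beta s}$. This gives $a(F^u)\le d_u/(4(d_u-2\beta))$ and shows that the supremum is attained at $s=0$.

(3) The bounds on $c$ follow from parts 1 and 2. Let $\varphi_u$ be the uniform probability vector on the neighbors of $u$. Variation of constants gives
$$P_s\delta_u-e^{-d_us/2}\delta_u=\int_0^s\tfrac{d_u}2e^{-d_uz/2}P_{s-z}\varphi_u\,dz.$$
Since $1+s\le(1+z)(1+s-z)$, Young's convolution inequality yields
$$a(R^u)\le Ca(K^{\varphi_u})\le C(1/d_u+\beta)=o(1).$$

For $w\ne u$, we have $P_0(u,w)=0$ and $\frac d{ds}P_s(u,w)\le\frac12$. Therefore
$$\sum_{e\ni u}|\nabla_eP_s\delta_w|\le1+d_uP_s(u,w)\le1+d_us/2.$$
Integrating gives $a(\sqrt{F^uK^w})\le C/d_u$. Finally,
$$a(\sqrt{K^uK^w})\le C/d_u+\sqrt{a(R^u)a(K^w)}=o(1).$$

(4) By (4) and Stein's inequality, $|LP_tb_e|_2\le\min\{3\Delta,Ct^{-3/2}\}$. Since $\nabla_eP_tx\to0$ as $t\to\infty$, admissibility and Minkowski's inequality give
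$$\Pi\Big[\sup_{t\ge T}|\nabla_eP_tx|\Big]\le\Big(\tfrac12\int_T^\infty|LP_tb_e|_2\,dt\Big)^2\le\frac{C_*}{1+T}.$$
Split the integral defining $g_e^0$ over $[0,1]$ and the intervals $[2^{j-1},2^j]$. The map $z\mapsto z^{2/q}$ is subadditive and $2/q=1-\theta$. Hence $\Pi[g_e^0]\le C_*\sum_{j\ge0}2^{j(2\beta-\theta)}$, and the series converges. ∎

### C.3 The Contraction

Put
$$y_u=\|K^ug\|_\psi,\qquad\mathsf G=\max_e\Pi[g_e],\qquad\mathsf Y=\max_u\Pi[y_u].$$
Both maxima are finite, because $H<\infty$ and $\int|x|_2^2\,d\Pi\le n$. By Lemma C.1 with $\varphi=\delta_o$, it suffices to prove $\mathsf Y\le C_*$.

When applying (8), we use $(C\Delta)^\theta=e^\gamma+o(1)$ and $(C\log\Delta)^\theta=1+o(1)$. Let $\Lambda=(1+\theta)c_q=1+o(1)$. Lemma C.1 with $\varphi=b_e$ gives
$$g_e^2\le\Lambda\|K^{b_e}g\|_\psi^2+(1+1/\theta)(g_e^0)^2.\tag{9}$$
For $e=\{u,w\}$, note that $K^{b_e}\le K^u+K^w$.

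*Edges without a hub.* Here $a(K^{b_e})\le\frac12+o(1)$ and $c(K^{b_e})\le C\log\Delta$. By (8) and (9),
$$\Pi[g_e]\le(\tfrac12+o(1))\mathsf G+C_*.$$

*Edges $e=\{u,w\}$ with $u$ a hub.* Expand $(K^u+K^w)^2$ and apply (6) in (9). This gives
$$g_e^2\le\Lambda y_u^2+(r_e^u)^2,\tag{10}$$
where
$$(r_e^u)^2=\Lambda y_w^2+2\Lambda\big\|\sqrt{K^uK^w}\,g\big\|_\psi^2+(1+1/\theta)(g_e^0)^2.$$
By (8) and Lemma C.2,
$$\Pi[r_e^u]\le\Lambda\mathsf Y+o(1)\mathsf G+C_*.$$
Applying the appropriate case to an edge that attains $\mathsf G$, we obtain
$$\mathsf G\le(2+o(1))\mathsf Y+C_*.\tag{11}$$

*Nodes that are not hubs.* Here $a(K^u)\le\frac14+o(1)$ and $c(K^u)\le C\log\Delta$. By (8) and (11),
$$\Pi[y_u]\le(\tfrac14+o(1))\mathsf G\le(\tfrac12+o(1))\mathsf Y+C_*.$$

*Hubs.* We have $y_u\le\|F^ug\|_\psi+\|R^ug\|_\psi$, and (8) gives $\Pi[\|R^ug\|_\psi]\le o(1)\mathsf G$. The kernel $F^u$ is supported on the edges at $u$, where (10) holds. By (6),
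$$\|F^ug\|_\psi^2\le\Lambda y_u^2\|F^u\|_\psi^2+\|F^ur^u\|_\psi^2.$$
For the first term, (7) gives $\|F^u\|_\psi^2\le\frac14+o(1)$. For the second, (8) gives
$$\Pi[\|F^ur^u\|_\psi]\le\tfrac14(e^\gamma+o(1))\max_{e\ni u}\Pi[r_e^u].$$
Together with (11), these bounds yield
$$\Pi[y_u]\le\Big(\frac{1+e^\gamma}4+o(1)\Big)\mathsf Y+C_*.$$

Since $e^\gamma>1$, the last bound holds for every node. Since $e^\gamma<3$, its coefficient is below one for large $\Delta$. Hence $\mathsf Y\le C_*$. ∎

## D Proof of Theorem 1

Constants may now depend on $\Delta$ and on the exponents, but not on the graph, the law or $T$.

**Step 1: combining Lemmas 1 and 2.** Let $r\ge4$ and $\varepsilon\in(0,1/2]$. Hölder's inequality with exponents $q/2$ and $1/\theta$ gives
$$\int_T^\infty\mathbb E|S_t(v)|^rdt\le\|S_\cdot(v)\|_{q,0}^2\Big(\int_T^\infty\mathbb E|S_t(v)|^{(r-2)/\theta}dt\Big)^\theta.$$
Bound the last factor by Lemma 1. Then sum over $v$, using Lemma 2 for the counting measure on $\{\delta_v\}$. For $T\ge1$, we get
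$$\int_T^\infty\mathbb E|S_t|_r^r\,dt\le CT^{1-(1-\varepsilon)(r-2)}.\tag{12}$$

**Step 2: three maximal inequalities.** For an i.i.d. vector $Y$ independent of the clocks, let
$$\mathcal M_T(Y)=\mathbb E\sup_{t\in[T,2T]}|(U_tY)(o)-\bar Y|.$$
This quantity is subadditive in $Y$ and is unchanged by adding a constant. Let $\sigma^2$ be the variance of $Y_o$. We claim that, for $T\ge1$ and every $\eta>0$,
$$\mathcal M_T(Y)\le CT\|Y_o\|_1,\tag{13}$$
$$\mathcal M_T(Y)\le C\sigma T^{-\beta},\tag{14}$$
$$\mathcal M_T(Y)\le C_\eta T^\eta\big(\sigma T^{-1/4}+\|Y_o\|_\infty/T\big).\tag{15}$$

For (13), condition on the clocks. Each value taken by $(U_tY)(o)$ is a convex combination of the $Y_v$, so its expected absolute value is at most $\|Y_o\|_1$. The expected number of values taken during $[T,2T]$ is at most $1+\Delta T$.

For the other two bounds, center $Y$ and put $H_T=\sup_{t\ge T}|(P_tY)(o)-\bar Y|$. By Lemma A.1 and Stein's inequality,
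$$\mathbb EH_T\le\frac\sigma2\int_T^\infty|LP_t\delta_o|_2\,dt\le C\sigma T^{-1/4}.$$
The process $\xi_t=(|(U_tY)(o)-\bar Y|-H_T)_+$ is constant between rings at $o$. It satisfies $\xi_t\le|\langle S_t,Y\rangle|$ for $t\ge T$.

Apply Lemma A.3 conditionally on $Y$, with $r=q$ and $\kappa=0$. It gives
$$\mathbb E\Big[\sup_{t\ge T}\xi_t\,\Big|\,Y=x\Big]\le CT^{-\beta}\|\langle S_\cdot,x\rangle\|_{q,\beta}.$$
Lemma 2, applied to the law of $Y/\sigma$, now proves (14).

Finally, Rosenthal's inequality, Lemma A.1 and (12) give, for $r>4$,
$$\int_T^\infty\mathbb E|\langle S_t,Y\rangle|^rdt\le C\big(\sigma^rT^{1-r/4}+\|Y_o\|_\infty^rT^{1-(1-\varepsilon)(r-2)}\big).$$
Lemma A.3 proves (15) once $r$ is large and $\varepsilon$ is small.

**Step 3: truncation.** Normalize so that $\mu=0$ and $\|X_o\|_p=1$. Write $X=X'+X''$, where $X'_v=X_v\mathbb I_{\{|X_v|\le\tau\}}$.

If $p\ge2$, apply (15) to $X'$ and (14) to $X''$:
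$$\mathcal M_T(X)\le C_\eta T^\eta(T^{-1/4}+\tau/T)+CT^{-\beta}\tau^{1-p/2}.$$
The choice $\tau=T^{(2-2\beta)/p}$ gives the decay exponent $\min\{\frac14,\,1-\frac2p+\frac{2\beta}p\}-\eta$.

If $1<p<2$, apply (14) to $X'$ and (13) to $X''$:
$$\mathcal M_T(X)\le C(T^{-\beta}\tau^{1-p/2}+T\tau^{1-p}).$$
The choice $\tau=T^{(2+2\beta)/p}$ gives the decay exponent $1-\frac2p+\frac{2\beta(p-1)}p$.

In both cases, taking $2\beta$ close to $\theta$ and $\eta$ small gives $\mathcal M_T(X)\le CT^{-\rho}$. Sum this bound over $T,2T,4T,\dots$ and use Remark 1. ∎

## E Proofs of the Lower Bound and the Exact Exponents

### E.1 Proof of Theorem 2

**The graph.** Put $d=\Delta-1$, $\lambda=d-2\sqrt{d-1}$ and $B=4^{4/3}/3$. Take $\Delta$ large enough that $\lambda>4$, and define
$$\nu=\frac{\log(\Delta/B)+\frac13\log(\Delta/d)}{1-4/\lambda}+\frac1\Delta.\tag{16}$$
Then $\nu=\log d-\log B+o(1)$ as $\Delta\to\infty$.

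By [8], iterated 2-lifts of $K_{d,d}$ give simple $d$-regular graphs on $2d\cdot2^i$ nodes, for every $i\ge0$, with Laplacian spectral gap at least $\lambda$.

For $j\ge1$, let $\ell=3j^2$. Let $N$ be the smallest of the above sizes with $N\ge e^{\nu\ell}$, and put $T=N/\ell$. The symbols $o(\ell)$ and $\mathcal O(\ell)$ below refer to $j\to\infty$ with $\Delta$ fixed.

Start from a ray $o=s_0,s_1,s_2,\dots$. Join $s_j$ to the root of a complete $d$-ary tree of depth $\ell$. Identify each leaf with one node of its own copy of the $N$-node expander. We call this copy a *reservoir*, the leaf its *gate*, and the tree edge at the leaf its *bridge*. All degrees are at most $\Delta$.

**Lemma E.1.** *Let $v$ be uniform among the $d^\ell N$ reservoir nodes of the $j$-th tree, independently of the clocks. Put $k=4\ell/3+j+1$. With probability tending to one as $j\to\infty$, some $t\in[T,2T]$ satisfies*
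$$U_t(o,v)\ge2^{-k}/(4N).$$

*Proof.* Condition on the reservoir containing $v$, and let $u_0$ be its gate. We follow the nonnegative mass profile $h_t=U_t\delta_v$.

*The mass stays in the reservoir.* A ring of the bridge removes at most $h_{t-}(u_0)/2$ from it. Averaged over $v$, the expected total amount removed by time $2T$ is at most
$$\frac1{2N}\int_0^{2T}\sum_vP_t(u_0,v)\,dt\le\frac TN=\frac1\ell.$$
So with probability at least $1-2/\ell$, the reservoir keeps mass at least $1/2$ until time $2T$.

*One trial.* Put $t_1=(2/\lambda)\log(32N^2)$. A trial is a time interval of length $t_1+2k=\mathcal O(\ell)$. Condition on $v$ and on the past, and suppose that the reservoir has mass at least $1/2$ when the trial starts.

With probability $e^{-t_1}=(32N^2)^{-2/\lambda}$, the bridge is silent for the first $t_1$ units of time. Given this event, the reservoir evolves on its own. Its expected squared distance from its average then falls to at most $e^{-\lambda t_1/2}=1/(32N^2)$. By Markov's inequality, with conditional probability at least $1/2$, the gate now holds at least
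$$\frac1{2N}-\frac1{4N}=\frac1{4N}.$$

Let $u_0,u_1,\dots,u_m=o$ be the path from the gate to $o$, where $m=\ell+j+1$. Run $m$ successive stages, where stage $i\in\{0,\dots,m-1\}$ ends at the next ring of $\{u_i,u_{i+1}\}$. Let $J_i$ count the rings of edges at $u_i$ during stage $i$, including the last one. Masses are nonnegative. Hence, at the end of the stage, $u_{i+1}$ holds at least $2^{-J_i}$ times the mass that $u_i$ held at its start.

By the strong Markov property, the $J_i$ are independent geometric variables with success probabilities at least $1/\Delta$. Since $k-m=\ell/3$,
$$\mathbb P\Big(\sum_iJ_i\le k\Big)\ge\mathbb P\big(\mathrm{Bin}(k,1/\Delta)\ge m\big)\ge\binom k{\ell/3}\Delta^{-m}\Big(\frac d\Delta\Big)^{\ell/3}.$$
Stirling's formula gives $\binom k{\ell/3}\ge\binom{4\ell/3}{\ell/3}=B^\ell e^{-o(\ell)}$.

Given the $J_i$, the total duration of the stages is a sum of $\sum_iJ_i$ exponential variables with means at most one. If $\sum_iJ_i\le k$, this duration is at most $2k$ with conditional probability at least $1/2$. Thus the trial brings mass at least $2^{-k}/(4N)$ to $o$ with probability at least
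$$\chi=\exp\Big(-\ell\Big[\frac{4\nu}\lambda+\log\frac\Delta B+\frac13\log\frac\Delta d\Big]-o(\ell)\Big).$$

*Many trials.* The interval $[T,2T]$ contains $n_T=e^{\nu\ell-o(\ell)}$ disjoint trials, and (16) gives $n_T\chi\to\infty$. The probability that all trials start with reservoir mass at least $1/2$ and all fail is at most $(1-\chi)^{n_T}$, which tends to zero. ∎

**The data.** Let $X_v$ be symmetric, with $\mathbb P(|X_v|>z)=z^{-p'}$ for $z\ge1$, where $p'>p$. Then $X_v\in L^p$ and $\mu=0$.

Let $v$ maximize $|X_v|$ over the reservoir nodes of the $j$-th tree. This node is uniform and independent of the clocks. Moreover, $|X_v|\ge(d^\ell N)^{1/p'}/\ell$ with probability tending to one.

Condition on the clocks and on all the absolute values. On the event of Lemma E.1, let $t$ be the first time in $[T,2T]$ at which its bound holds. Flipping the sign of $X_v$ preserves the conditional law of the data, and it changes $Z_o(t)$ by $2|X_v|U_t(o,v)$ in absolute value. So $|Z_o(t)|\ge|X_v|U_t(o,v)$ with conditional probability at least $1/2$.

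Consequently, with a probability whose lower limit as $j\to\infty$ is at least $1/2$,
$$\sup_{t\in[T,2T]}t^\rho|Z_o(t)|\ge\exp\Big(\ell\Big[\rho\nu+\frac{\log d+\nu}{p'}-\nu-\frac43\log2\Big]-o(\ell)\Big).$$
By the reverse Fatou lemma, this happens for infinitely many $j$ with probability at least $1/2$. For $p'$ close to $p$, the bracket is positive provided that
$$\rho>1-\frac2p+\frac{\frac43p\log2-(\log d-\nu)}{p\nu}.$$
As $\Delta\to\infty$, we have $\log d-\nu\to\log B=\frac83\log2-\log3$ and $\nu/\log\Delta\to1$. This gives the stated threshold, uniformly in $p\in[1,3]$. ∎

### E.2 Proof of Theorem 3

A bound $\mathbb E\sup_{t\ge T}|Z_o(t)-\mu|\le CT^{-\rho}$ implies $t^{\rho'}(Z_o(t)-\mu)\to0$ almost surely for all $\rho'<\rho$, by summation over dyadic $T$. Thus Theorem 1 bounds $\rho^*$ from below, and Theorem 2 bounds it from above.

We also have $\rho^*\le1/4$. Indeed, on $\mathbb Z$ with uniform $\pm1$ data, $\mathbb P(Z_o(t)\ge10t^{-1/4})$ stays bounded away from zero for large $t$ [5, Proposition 5.4].

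(a) The exponent $\rho^*(p,\Delta)$ is nonincreasing in $\Delta$. Let $\Delta\to\infty$ in the three bounds above.

(b) For the first claim, take $p=2$ and let $\gamma\uparrow\log3$. For the second, take $p=2-\gamma'/\log\Delta$ with $\gamma'>0$ fixed. If $\gamma'<\gamma<\log3$, Theorem 1 allows a positive $\rho$ for large $\Delta$. If $\gamma'>\log3$, Theorem 2 allows $\rho=0$ for large $\Delta$.

(c) Theorem 1 with $\gamma=1$ gives $\rho^*=1/4$ at $p=\frac83-\frac4{3\log\Delta}$. Since $\frac43(\log3+\frac89\log2)<3$, Theorem 2 gives $\rho^*<1/4$ at $p=\frac83-\frac3{\log\Delta}$ for large $\Delta$. Finally, $\rho^*$ is nondecreasing in $p$. ∎

## F Proof of Theorem 4

We may increase $\Delta$ so that (12) is available. Let $h_t=U_t\delta_o^\circ$. We first show that, for $r\ge4$ and $t>0$,
$$\mathbb E|h_t|_r^r\le Ct^{1-r/2}.\tag{17}$$
Since $(P_t\delta_o^\circ)(v)=\langle P_{t/2}\delta_o^\circ,P_{t/2}\delta_v^\circ\rangle$, Lemma A.1 gives $|P_t\delta_o^\circ|_\infty\le Ct^{-1/2}$. Hence $|P_t\delta_o^\circ|_r^r\le Ct^{1-r/2}$.

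The vector $h_t-P_t\delta_o^\circ$ has the law of $S_t$, and $|h_t|_r$ is nonincreasing in $t$. Averaging over $[t/2,t]$ and using (12) with $\varepsilon=1/2$ proves (17) for $t\ge2$. For $t\le2$, use $|h_t|_r\le1$.

Let $\eta_s(v)=\operatorname{sign}(X_v)\,\mathbb I_{\{|X_v|>s^\alpha\}}$, so that $c_t(X_v)=\int_0^t\eta_s(v)\,\alpha s^{\alpha-1}ds$. The outputs of Algorithm 2 are averaged at each ring, and between rings they move by the increments of $c_t(X_v)$. By linearity,
$$D_t:=Z_o(t)-\frac1n\sum_vc_t(X_v)=\int_0^t\langle U_{s,t}^\top\delta_o^\circ,\eta_s\rangle\,\alpha s^{\alpha-1}ds.$$
The vector $U_{s,t}^\top\delta_o^\circ$ has the law of $h_{t-s}$, is independent of the data, and sums to zero. We may therefore center $\eta_s$.

Put $A=1+\|X_o\|_p^{p/2}$, and take $r\ge4$ with $1/r\le\alpha p/2$. By Markov's inequality, the standard deviation of $\eta_s(v)$ is at most
$$\min\{1,\ \|X_o\|_p^{p/2}s^{-\alpha p/2}\}\le As^{-\alpha p/2+1/r}.$$
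The Minkowski and Rosenthal inequalities, together with Lemma A.1 and (17), give
$$\|D_t\|_r\le C\int_0^t\Big(As^{-\alpha p/2+1/r}(t-s)^{-1/4}+(t-s)^{-1/2+1/r}\Big)s^{\alpha-1}ds.$$
Let $\rho_0=\frac14-\alpha(1-\frac p2)$. The assumption $\alpha p\le1/2$ means that $\alpha-\frac12\le-\rho_0$. Evaluating the two beta integrals therefore gives $\|D_t\|_r\le CAt^{-\rho_0+1/r}$ for $t\ge1$.

On $[T,\infty)$, between rings at $o$, the process $D$ is Lipschitz with constant $2\alpha T^{\alpha-1}\le T^{-1/2}$. For $r$ large enough, Lemma A.3 yields
$$\mathbb E\sup_{t\ge T}|D_t|\le T^{-1/2}+CAT^{-\rho_0+2/r}\le C'AT^{-\rho}.$$
Finally,
$$\sup_{t\ge T}\Big|\frac1n\sum_vc_t(X_v)-\bar X\Big|\le\frac1n\sum_v(|X_v|-T^\alpha)_+ .$$
Taking expectations proves the theorem on finite graphs, and Remark 1 extends it to infinite ones. ∎
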